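\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\qo}{q_{\mathrm{opt}}}

\title{The cost of remembering through actions:\\ two-hypothesis testing at finite reset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that sees only its last $m$ actions and rewards can keep older information by writing it into its actions, but it must play the wrong arm to do so. For the two-hypothesis bandit, Geiger, Eloy and Wyart found randomized policies whose probability $q$ of playing the wrong arm is exponentially small in $2^m$. Their theorem concerns the limit of a vanishing reset probability $r$, where writing is free. Here we study the optimum over all policies at finite $r$, and find a transition when $L=\ln(1/r)$ crosses $2^m$. For $m^{\omega(1)}\le L=o(2^m)$, the optimal $q$ is asymptotic to $h^{-1}(\log_2L/m)\,rL/D$, where $h$ is the binary entropy and $D$ is the divergence between the hypotheses. For $m^42^m\le L\le2^{(2-\epsilon)m}$, it equals $r\,z^{\Theta(z)}$ with $z=L/2^m$. The lower bounds hold for all randomized policies. They are attained by deterministic policies, which need no conjecture on necklaces and also improve on the necklace policy when $r\to0$.
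\end{abstract}

\section{Introduction}

In a partially observable environment, a common substitute for the full history is a window holding the last $m$ actions and rewards. For the two-armed bandit this constraint goes back to \citet{robbins}. His rule was improved by \citet{isbell} and \citet{smith}, and further by \citet{samuels} through randomization. These works measure performance in the long run, and they already use the pattern of recent actions to record the progress of a test. When the memory is instead an arbitrary finite automaton, the long-run optimum was found by \citet{hellman}, and \citet{wilson} treated a geometric horizon. See \citet{survey} for a survey.

\citet{geiger} call the window a \emph{Memento memory}. They study it with two symmetric hypotheses and a probability $r$ of reset at each step. Their main theorem states that, as $r\to0$, a suitably tuned \emph{necklace policy} plays the wrong arm with probability
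\begin{equation}\label{eq:necklace}
q^*=\bigl(1+\alpha^{m(1-n(m))}\bigr)^{-1}\ \ge\ \alpha^{(1+o(1))2^m}.
\end{equation}
Here $\alpha<1$ is the likelihood ratio of one observation, and $n(m)$ is the length of the longest Gray-ordered chain of binary necklaces. For prime $m$, the exponent $2^m$ is reached under a conjecture of \citet{degni}, now checked up to $m=47$ \citep{dzoba}. Geiger et al.\ conjecture that their policy is optimal. Their theorem gives no bound for other policies, and it does not quantify performance at any positive $r$.

In this paper we keep $r$ positive and optimize over all policies. The natural quantity is then the regret $q/r$, the expected number of wrong plays between resets. With unlimited memory it stays bounded, since both arms are equally informative. Any growth of the regret is therefore a cost of the memory.

Write $\ln(1/r)=2^{\theta m}$. Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds on both sides of $\theta=1$. For $0<\theta<1$, the agent can hold a counter in its actions. The regret is then logarithmic in $1/r$, and we find its exact leading constant. For $1<\theta<2$, the counter no longer fits, and our policy stores part of it in the rewards by waiting until they spell a prescribed pattern. The optimal regret then exceeds every power of $\ln(1/r)$, yet stays below every power of $1/r$. Thus $q=r^{1-o(1)}$ remains possible far below the value \eqref{eq:necklace}.

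Several ingredients are borrowed. Our policies locate themselves with a reserved marker, as in the codes of \citet{gilbert}. They race two rare patterns against each other, as \citet{berg20} do with two runs, and they chain small tests, as in \citet{berg22}. The lower bounds start from the idea of \citet{hellman} of ordering states by likelihood ratio and balancing the flux across a cut. What we add is a way to deduce from this balance how long the agent must stay at each level of confidence, and how often it must play the wrong arm there.

\section{Memento memory and the two-hypothesis testing problem}

\subsection{Formulation}

\begin{definition}[Two-hypothesis problem]
Fix $\mu\in(0,1)$ and let $p=(1+\mu)/2$. Two arms A and B give rewards $\pm1$. Under $H_A$ they give $+1$ with probabilities $p$ and $1-p$ respectively. Under $H_B$ the probabilities are exchanged. The hypotheses are equally likely.
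\end{definition}

The \emph{evidence} of a play is the reward if A was played, and minus the reward otherwise. Whatever the agent does, the evidence symbols are independent, with mean $\mu$ under $H_A$ and $-\mu$ under $H_B$. We set
\[
\alpha=\frac{1-\mu}{1+\mu},\qquad \beta=\ln\frac1\alpha,\qquad D=\mu\beta .
\]
An evidence word $x$ satisfies $\PP_B(x)=\PP_A(x)e^{-\beta\sum_ix_i}$, and $D$ is the Kullback--Leibler divergence per play.

\begin{definition}[Memento policy]
A state $s=(a,x)\in\{\mathrm A,\mathrm B\}^m\times\{\pm1\}^m$ lists the last $m$ actions and their evidence. A policy consists of a probability $\pi(\cdot|s)$ on the arms for each state, and a distribution for the initial state. Neither depends on the hypothesis.
\end{definition}

The choice of the initial memory is thus part of the policy, as allowed in Appendix B of \citet{geiger}. The policy may depend on $\mu$, $m$ and $r$.

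\subsection{Measure of performance}

\begin{definition}[Regret]
Let $\gamma=1-r$. Let $\R_A=\sum_{t\ge0}\gamma^t\,\PP_A(\text{play $t$ is B})$, and define $\R_B$ symmetrically. The regret is $\R=(\R_A+\R_B)/2$. The probability of a wrong play in the steady state with reset is $q=r\R$, and $\qo$ is its infimum over all policies.\footnote{Geiger et al.\ score the last play rather than the next one. This changes $\R$ by at most $1/2$ and affects none of our results.}
\end{definition}

Throughout, $L=\ln(1/r)$ and $z=L/2^m$. The binary entropy in bits is $h$, with inverse $h^{-1}:[0,1]\to[0,1/2]$. Asymptotic notation refers to $m\to\infty$, and constants may depend on $\mu$ and on a fixed parameter $\epsilon$. A \emph{factor} of a word is a contiguous subword. It is \emph{alternating} if no two adjacent letters are equal.

\section{Gain of counter policies}

Fix integers $K,\nu\ge1$, independent of $m$, and put
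\[
w=4+\lceil\log_2(2\nu+8)\rceil,\qquad b=\lfloor(m-w)/K\rfloor .
\]
Time is cut into \emph{blocks} of $b$ plays and \emph{rounds} of $K$ blocks.

\begin{definition}[Trial]
A trial is a deterministic automaton with at most $\nu$ states, started in a fixed state at the beginning of a round. After each block it either updates its state or stops with a verdict, \emph{confirm} or \emph{reject}. This decision depends on its state and on the last $K$ blocks of evidence, but not on evidence that precedes the trial. The trial has parameters $(\xi,\zeta,T)$ if $\PP_A(\text{reject})\le\xi$, $\PP_B(\text{confirm})\le\zeta$, and it occupies at most $T$ rounds on average under each hypothesis.
\end{definition}

\begin{definition}[Counter policy]\label{def:counter}
Take a trial, an integer $M\ge1$ and a density $\rho\in(0,1/2]$. The policy has four components.

(i) \emph{Dynamics.} The agent holds a side $e\in\{\mathrm A,\mathrm B\}$ and a counter $i$, initially $(\mathrm A,0)$. In each \emph{stage} it runs the trial, with the sign of the evidence reversed if $e=\mathrm B$. It waits for the end of the round, then spends one more round on an update. A confirmation increases $i$ by one. A rejection changes the side and sets $i=0$.

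(ii) \emph{Layout.} Each block of actions starts with a header $\mathrm{AA}\,c\,\mathrm{AA}$ of length $w$. The word $c$ encodes the \emph{control}. This is the side, together with either the state of the trial, or the verdict and whether the agent is waiting or updating. Put
\[
g=2\left\lceil\frac{\ln(8m)}{-\ln(\rho(1-\rho))}\right\rceil\le\log_2m+5,
\]
and let $G$ be the odd number among $g+w+5$ and $g+w+6$. The first header of a round is followed by the \emph{marker} $\mathrm{BAB}\cdots\mathrm{AB}$ of length $G$, and then by $\mathrm{AA}$. The other $n=m-g-O(1)$ positions of the round form the \emph{payload}.

(iii) \emph{Dictionary.} Let $k=\rho n+2\sqrt{\rho n}$. Let $\F\subset\{0,1\}^n$ consist of the words $0^jy$, $j\ge0$, where $y$ has at most $k$ ones and no alternating factor of length $g$. List $\F$ as $y_0<y_1<\cdots$, reading words as binary numbers with the least significant digit first. The pair $(e,i)$ is written as $y_i$, with arm $e$ for $0$ and the other arm for $1$. The payload carries the new pair in an update round, and the current pair in any other round.

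(iv) \emph{Commitment.} When $i$ reaches $M$, the agent writes one more header and then plays $e$ until the next reset.
\end{definition}

The description uses a clock and internal variables. The first lemma shows that they can all be read from the window.

\begin{lemma}\label{lem:counter}
For large $m$ and $M<|\F|$, the counter policy is a deterministic Memento policy. If $\xi<1$ and $\zeta\le1/2$, then
\begin{equation}\label{eq:cost}
\R\le(1-\xi)^{-M}\Bigl[M(T+1)(k+m-n)+(2T+3)m+\zeta^M/r\Bigr].
\end{equation}
Moreover, the dictionary satisfies
\begin{equation}\label{eq:dict}
|\F|\ge\tfrac12\,2^{nh(\rho)}\bigl(\rho/(1-\rho)\bigr)^{2\sqrt{\rho n}}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}

The second lemma provides trials that gather far more evidence than a window can hold, although their number of states is bounded.

\begin{lemma}\label{lem:race}
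For each $\epsilon\in(0,1)$ there are constants $K$ and $c,C>0$ such that, for large $m$ and every integer $2\le N\le2^{(1-\epsilon)m}$, there is a trial with $\nu=2K$, $\xi=\zeta=e^{-cmN}$ and $T=N^{CN}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:race}.\end{proof}

\section{Optimal gain for Memento memory}

Can another policy do better? Consider an arbitrary one, assume $r\le1/2$, and put $Q=\ln(1/q)=L-\ln\R$.

\begin{definition}[Mass and level]
With $s_t$ the state at time $t$, let
\[
u(s)=\sum_{t\ge0}\gamma^t\PP_A(s_t=s),\qquad v(s)=\sum_{t\ge0}\gamma^t\PP_B(s_t=s).
\]
These measures have the same support. For $s$ in this support, we call $u(s)$ its \emph{mass} and $\lambda(s)=\ln(u(s)/v(s))$ its \emph{level}. Other states have no level and are omitted from sums.
\end{definition}

Run the policy for $\ell$ steps from $s$, under $H_A$ and without reset, and write $\PP_s,\EE_s$ for this experiment. Let $\lambda=\lambda(s)$, let $\lambda'$ be the level of the final state, and let $Z$ be $\beta$ times the sum of the new evidence. Bayes' rule would move the level to $\lambda+Z$, whereas the memory moves it to $\lambda'$. With $\psi(y)=1-e^{-y}$, define a gain and a loss by
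\[
\Gamma_\ell(y)=\EE_A\bigl[\psi(y+Z)_+\bigr]-\psi(y)_+,\qquad
\Lambda_t=\psi(\lambda+Z-t)_+-\mathbf 1_{\lambda'>t}\,\psi(\lambda+Z-t).
\]
The loss is nonnegative. It equals $|\psi(\lambda+Z-t)|$ when the threshold $t$ lies strictly between $\lambda+Z$ and $\lambda'$. At each threshold, the gains must exceed the losses.

\begin{lemma}\label{lem:balance}
We have $0\le\Gamma_\ell\le1$, $\Gamma_\ell(y)=0$ for $|y|\ge\beta\ell$, and $\int\Gamma_\ell=D\ell$. For $\beta\ell\le t\le Q-m$,
\begin{equation}\label{eq:balance}
\sum_su(s)\bigl(\Gamma_\ell(\lambda(s)-t)-\EE_s\Lambda_t\bigr)\ge(1-2e^{-m})\,\ell .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:balance}.\end{proof}

\begin{lemma}\label{lem:mass}
There is a constant $C_0$ such that the states of level at most $Q-C_0m$ have total mass at most $e^{C_0m}\R$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:mass}.\end{proof}

These two lemmas yield lower bounds that match the counter policies.

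\begin{theorem}\label{thm:main}
Fix $\mu\in(0,1)$ and let $m\to\infty$, with $r=r(m)$, $L=\ln(1/r)$ and $z=L/2^m$.

\emph{(i)} If $\ln L/\ln m\to\infty$ and $z\to0$, then
\[
\qo=(1+o(1))\;h^{-1}\!\left(\frac{\log_2L}{m}\right)\frac{rL}{D}.
\]

\emph{(ii)} For each $\epsilon\in(0,1)$ there are constants $c,C>0$ such that, for large $m$ and $m^4\le z\le2^{(1-\epsilon)m}$,
\[
r\,z^{cz}\le\qo\le r\,z^{Cz}.
\]
In both cases the upper bound is attained by deterministic policies.
\end{theorem}
\begin{proof}
The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:limit}
For each $\epsilon\in(0,1)$ and large $m$, some deterministic policy satisfies $\limsup_{r\to0}q\le\exp(-2^{(2-\epsilon)m})$. In particular, by \eqref{eq:necklace}, the necklace policy is not optimal for large $m$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:upper2}.\end{proof}

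\paragraph{Note} \citet{hellman} showed that a randomized automaton with $S$ states which reads the evidence has long-run error at least $\alpha^{S-1}/(1+\alpha^{S-1})$. A Memento policy with reset is such an automaton, with $S=4^m$. Hence $\qo=r^{o(1)}$ when $L/4^m\to\infty$, and the constant $2$ in $2-\epsilon$ cannot be increased in Corollary~\ref{cor:limit}.

\section{Conclusion}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}\toprule
 & $0<\theta<1$ & $1<\theta<2$ & $\theta>2$\\\midrule
Optimal regret $\qo/r$ & $\sim h^{-1}(\theta)L/D$ & $\exp\Theta\bigl(L^{1-1/\theta}\ln L\bigr)$ & $r^{-1+o(1)}$\\
Established by & Theorem~\ref{thm:main}(i) & Theorem~\ref{thm:main}(ii) & Hellman and Cover\\\bottomrule
\end{tabular}
\caption{The three regimes of a Memento memory, for $L=\ln(1/r)=2^{\theta m}$.}\label{tab}
\end{table}

Table~\ref{tab} collects the three regimes. In the first, the constant has a simple meaning. The agent needs $L/D$ observations before it can commit, and to count them it must play the wrong arm a fraction $h^{-1}(\theta)$ of the time. The passage to the second regime is abrupt. A window of length $\lfloor\log_2L\rfloor$ allows regret $O(L)$, by \eqref{eq:upper2} below. With $4\log_2\log_2L+O(1)$ fewer positions, every policy has regret larger than any power of $L$.

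Some questions are left open. We do not give matching bounds for $L\le m^{O(1)}$, or for $z$ between a constant and $m^4$. We have not identified the constant in the exponent of (ii), nor the precise behavior at $\theta=2$. Our results are also asymptotic in $m$, so they do not conflict with the numerical evidence of \citet{geiger} in favor of necklaces at $m=3$ and $m=4$.

\appendix

\section{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

\subsection{The dictionary}

Draw $n$ independent digits, each equal to $1$ with probability $\rho$. An alternating factor of length $g$ appears with probability at most $2n(\rho(1-\rho))^{g/2}\le1/4$. By Chebyshev's inequality, the number of ones differs from $\rho n$ by more than $2\sqrt{\rho n}$ with probability at most $1/4$. Every remaining word is in $\F$ and has probability at most $2^{-nh(\rho)}((1-\rho)/\rho)^{2\sqrt{\rho n}}$. This proves \eqref{eq:dict}.

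Replacing a prefix by zeros maps $\F$ into itself. This allows a partly written increment to be decoded. Let $y$ consist of the first $j$ digits of $y_{i+1}$ and the last $n-j$ digits of $y_i$.

If $y_i$ and $y_{i+1}$ share their last $n-j$ digits, then $y=y_{i+1}$, and its first $j$ digits are not all zero. Otherwise, $y_{i+1}$ is the smallest word of $\F$ with its last $n-j$ digits, so its first $j$ digits are zero. In that case $y_i$ is the largest word of $\F$ whose last $n-j$ digits are those of $y$. In both cases $y\in\F$, and $(y,j)$ determines $i$.

\subsection{Reading the window}

Take as initial state a window seen at the end of a rejecting update round on side B. The evidence, and the actions before that round, are arbitrary. We show that the next action is always a function of the window.

Close the last $Kb$ actions into a cyclic word. Until the marker is altered by commitment, this word follows the layout of a round, with positions already played taken from the current round and the others from the previous one. Its payload encodes a word of $\F$, except that a prefix is replaced by a constant word during a rejecting update. Its alternating factors therefore have length at most $g+1$. Each piece of payload, and each word $c$, lies between two pairs AA. Hence an alternating factor that avoids the marker has length at most $\max(g+3,w)<G-2$.

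An occurrence of the marker word begins and ends with B and contains no AA. If it meets the marker's positions, it must lie between the two pairs AA that flank them. So the marker occurs exactly once, and it reveals the position in the round.

Suppose the header of the current block is complete. It gives the control. The payload gives the counter, directly in an ordinary round and by the previous subsection in a confirming update. In a rejecting update the old counter is not needed.

Suppose instead that fewer than $w$ plays of the block have been made. Since $Kb+w\le m$, the window still contains the $K$ preceding blocks. The agent decodes the previous control and counter from them, and applies the transition to their evidence. In either case it knows its next action. This includes the rule of playing $e$ at the marker's positions when $i=M$.

Commitment alters the marker within two plays, and the marker word never occurs again. Indeed, as long as the new letters occupy only marker positions, both flanking pairs AA are intact and the argument above applies. Later, an alternating factor consists of old letters outside the marker and at most one new letter at each end, so it is shorter than $G$. The rule ``if there is no marker, repeat the last action'' thus completes the policy.

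\subsection{The regret}

Fix a hypothesis, and call a maximal sequence of stages on one side a \emph{run}. Each stage uses fresh evidence. A run on the correct side ends in commitment with probability at least $(1-\xi)^M$. Since sides alternate, the expected number of runs on each side is at most $(1-\xi)^{-M}$.

A correct run has at most $M$ stages, each of at most $T+1$ rounds on average. Each round contains at most $k+m-n$ wrong plays, and the final rejection or final header adds at most $m$. An incorrect run has at most $1/(1-\zeta)\le2$ stages on average, which cost at most $2(T+1)m$. It ends in commitment with probability at most $\zeta^M$, at a discounted cost of at most $1/r$. Adding these terms gives \eqref{eq:cost}.\qed

\section{Proof of Lemma~\ref{lem:race}}\label{app:race}

Choose $K\ge2$ with $(1-\epsilon)K/(K-1)<1-\epsilon/2$, and $\delta\in(0,\mu)$ with $h((1-\delta)/2)>1-\epsilon/2$. Let $\chi=\lceil N^{1/(K-1)}\rceil$. Then $\chi\le N$, and $\chi\le2^{(1-\epsilon/2)b}$ for large $m$. Consequently
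\[
E=\Bigl\{x\in\{\pm1\}^b:\ \sum_ix_i\ge\delta b\Bigr\}
\]
has at least $\chi$ elements. Also $\PP_A(E)\ge1/2$.

There are disjoint sets $E_1,\dots,E_\chi\subset E$ with $\PP_A(E_j)\ge(4\chi)^{-C'}$, where $C'=\ln(1-p)/\ln p\ge1$. If $p^b\le1/(4\chi)$, form them greedily, each with probability between $1/(4\chi)$ and $1/(2\chi)$. Otherwise take singletons, whose probability is at least $(1-p)^b=(p^b)^{C'}$.

Take a word $\tau_1\cdots\tau_N$ on $\chi$ letters whose factors of length $K-1$ are distinct. Since $N\le\chi^{K-1}$, an Euler tour of a de Bruijn graph provides one \citep{debruijn}. A \emph{positive attempt} succeeds if the next $N$ blocks lie in $E_{\tau_1},\dots,E_{\tau_N}$, and it is abandoned at the first block that fails. A \emph{negative attempt} is the same with the evidence negated. The trial alternates the two kinds until one succeeds. It confirms if the successful attempt is positive.

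The automaton stores the sign of the attempt and the number of blocks passed, capped at $K-1$. This takes $2K$ states. Once the cap is reached, the $K-1$ blocks preceding the new block spell a factor of $\tau$, which gives the position in the attempt.

A positive attempt succeeds under $H_A$ with probability $\pi_+\ge(4N)^{-C'N}$, and under $H_B$ with probability $\pi_-\le e^{-\beta\delta bN}\pi_+$. For a negative attempt the two values are exchanged. Under either hypothesis, the expected number of pairs of attempts begun is at most $1/\pi_+$. A wrong verdict therefore has probability at most $\pi_-/\pi_+\le e^{-cmN}$. The expected number of blocks is at most $2N/\pi_+\le N^{CN}$.\qed

\section{Upper bounds in Theorem~\ref{thm:main}}\label{app:upper}

\subsection{Regime (i)}

Let $\rho_*=h^{-1}(\log_2L/m)$. Since $\log_2L=mh(\rho_*)\le\rho_*m\log_2(e/\rho_*)$ and $\ln L/\ln m\to\infty$, we have $\rho_*m\to\infty$. Fix $\epsilon\in(0,1)$, and take $K=1$ and $J=\lceil4/(\epsilon^3\mu^2)\rceil$.

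A block \emph{passes} if its evidence sums to at least $(1-\epsilon)\mu b$. Under $H_A$ it fails with probability at most $e^{-\epsilon^2\mu^2b/2}$, by Hoeffding's inequality. Under $H_B$ it passes with probability at most $e^{-(1-\epsilon)Db}$, by the likelihood ratio. The trial reads $J$ blocks and confirms if at most $\epsilon J$ of them fail. It needs at most $(J+1)^2$ states, and for large $m$ it has parameters
\[
\xi=4^{-m}\ge2^Je^{-2b},\qquad \zeta=2^Je^{-(1-\epsilon)^2DJb},\qquad T=J .
\]
Choose
\[
M=\left\lceil\frac L{\ln(1/\zeta)}\right\rceil\sim\frac{L}{(1-\epsilon)^2DJm},\qquad \rho=\min\bigl(\tfrac12,(1+\epsilon)\rho_*\bigr).
\]

We check that $M<|\F|$. If $\rho=1/2$, then $|\F|\ge2^{n-1}=\Omega(2^m/m)$, while $M=o(2^m/m)$. Otherwise $h(\rho)\ge(1+\epsilon')h(\rho_*)$ for some $\epsilon'>0$ depending only on $\epsilon$. This holds because $h((1+\epsilon)y)/h(y)$ is continuous and larger than $1$ on $(0,1/(2+2\epsilon)]$, and tends to $1+\epsilon$ at $0$. As $\rho n\to\infty$ and $h(\rho)\ge\rho\log_2(1/\rho)$, \eqref{eq:dict} gives $\log_2|\F|\ge(1-o(1))mh(\rho)$. Hence $|\F|\ge L>M$.

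We have $g=O(1)$ if $\rho\le m^{-1/2}$, and $g=O(\ln m)$ always. Thus $k+m-n\sim\rho m$. Also $(1-\xi)^{-M}\to1$, $\zeta^M\le r$, $1/J\le\epsilon$ and $m=o(\rho_*L)$. Then \eqref{eq:cost} gives
\[
\R\le(1+o(1))\frac{(1+\epsilon)^2}{(1-\epsilon)^2}\,\frac{\rho_*L}{D}.
\]
Since $\epsilon$ is arbitrary, the upper bound follows.

\subsection{Regime (ii) and Corollary~\ref{cor:limit}}\label{app:upper2}

Let $1\le z\le2^{(1-\epsilon)m}$. Use Lemma~\ref{lem:race} with $\epsilon/2$ in place of $\epsilon$. Take $\rho=1/2$ and $M=2^{n-2}=\Theta(2^m/m)$, so that $M<|\F|$. Let $N=\lceil C''z\rceil$, with a constant $C''\ge2$ large enough that $\xi\le4^{-m}$ and $\zeta^M\le r$. This $N$ is admissible for large $m$, and \eqref{eq:cost} gives
\begin{equation}\label{eq:upper2}
\R\le2^m\exp\bigl(O(z\ln(2z))\bigr).
\end{equation}
For $z\ge m^4$ this is $z^{O(z)}$.

For the corollary, take instead $N=\lfloor2^{(1-\epsilon/2)m}\rfloor$. Multiplying \eqref{eq:cost} by $r$ gives
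\[
\limsup_{r\to0}q\le2\zeta^M\le\exp\bigl(-\Omega(2^{(2-\epsilon/2)m})\bigr).
\]

\section{Flux across a threshold}

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

The quantity $\psi(y+Z)_+$ is convex in $e^{-Z}$, and $\EE_Ae^{-Z}=1$. Jensen's inequality gives $\Gamma_\ell\ge0$, with equality for $|y|\ge\beta\ell$ because $|Z|\le\beta\ell$. Since $\psi_+$ increases from $0$ to $1$, we have $\Gamma_\ell\le1$ and $\int\Gamma_\ell=\EE_AZ=D\ell$.

Let
\[
\Phi=\sum_s\bigl(u(s)-e^tv(s)\bigr)_+=\sum_su(s)\,\psi(\lambda(s)-t)_+ .
\]
This is the sum of $u-e^tv$ over the states of level above $t$. In the series defining $u$ and $v$, the times before $\ell$ contribute nonpositively to this sum, since their likelihood ratios are at most $e^{\beta\ell}\le e^t$. For later times, condition on the state $\ell$ steps earlier. Given that state and the new evidence, the law of the new actions does not depend on the hypothesis. Therefore
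\[
\Phi\le\gamma^\ell\sum_su(s)\,\EE_s\bigl[\mathbf 1_{\lambda'>t}\,\psi(\lambda+Z-t)\bigr].
\]
The left side of \eqref{eq:balance} is thus at least $(\gamma^{-\ell}-1)\Phi\ge\ell r\Phi$. Finally,
\[
r\Phi\ge r\sum_s\bigl(u(s)-e^tv(s)\bigr)\pi(\mathrm A|s)=1-r\R_A-e^tr\R_B\ge1-2qe^t\ge1-2e^{-m}.
\]

\subsection{Proof of Lemma~\ref{lem:mass}}\label{app:mass}

Let $Y$ be the number of plays of B in the next $m$ steps. Shifting time by each of $0,\dots,m-1$ in the definition of $\R_A$ gives
\begin{equation}\label{eq:count}
\gamma^m\sum_su(s)\,\EE_sY\le m\R_A\le2m\R .
\end{equation}
Put $\tau=((1-p)/2)^m$, so that $\gamma^m\PP_A(x)\ge\tau$ for each evidence word $x$ of length $m$. Call $s$ \emph{heavy} if $u(s)>4m\R/\tau$. As there are $4^m$ states, it suffices to show that heavy states have level at least $Q-O(m)$.

Let $s$ be heavy. Conditionally on any $x$, the agent started at $s$ plays $\mathrm A^m$ with probability at least $1/2$, for otherwise \eqref{eq:count} would fail. In particular $\pi(\mathrm A|s)\ge1/2$, whence $v(s)\le2\R_B\le4\R$.

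The first play is wrong with probability $1/2$, so $\R\ge1/2$. By \eqref{eq:count}, a state whose action word contains B has mass at most $m+2m\R\le4m\R$. Hence $s=(\mathrm A^m,x)$ for some $x$. A state of maximal mass is also heavy, and its mass is at least $4^{-m}/r$. Following it for $m$ steps shows that $u(s)\ge\tau4^{-m}/(2r)$. Thus $\lambda(s)\ge\ln\bigl(\tau4^{-m}/(8q)\bigr)=Q-O(m)$.

\section{Lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

Both proofs use the fact that, once the next $m$ evidence symbols are given, the agent can choose its level only through its action word.

\subsection{Regime (i)}

We may assume $\R\le L/D$, so that $Q\sim L$ and $\R=e^{O(m)}$. Let
\[
\rho'=h^{-1}\bigl(\log_2(L/m^8)/m\bigr).
\]
We have $\log_2(L/m^8)\sim\log_2L$. The function $h^{-1}$ is continuous and positive on $(0,1]$, and $h^{-1}(y)\sim y/\log_2(1/y)$ at $0$. Hence $\rho'\sim h^{-1}(\log_2L/m)$. Call an action word \emph{sparse} if it has at most $\rho'm$ letters B. There are at most $2^{mh(\rho')}=L/m^8$ sparse words.

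\paragraph{Most intervals are rarely reached by sparse words.}
Cut $[\beta m,Q-m^3]$ into disjoint intervals of length $m^6$, discarding the remainder. An interval $I$ is \emph{good} if
\[
\PP_A\bigl(x:\ \lambda(a,x)\in I\text{ for some sparse }a\bigr)\le1/m .
\]
These probabilities sum over $I$ to at most $L/m^8$. So at most $L/m^7$ intervals are not good, and the good ones have total length $(1-o(1))L$.

\paragraph{The cost of a good interval.}
On a good interval $I$, let
\[
\omega(t)=\min\Bigl(1,\ \exp\bigl(-m^2+m^{-3}\operatorname{dist}(t,\partial I)\bigr)\Bigr).
\]
It equals $1$ outside a set of length $2m^5$. With $\ell=m$, put
\[
U(s)=\int_I\omega(t)\bigl(\Gamma_m(\lambda(s)-t)-\EE_s\Lambda_t\bigr)\,dt .
\]
Lemma~\ref{lem:balance} gives $\sum_su(s)U(s)\ge(1-o(1))m|I|$.

States with level within $m^2$ of $\partial I$ have $U(s)\le Dm\,e^{1-m^2}$. Their total mass is $e^{O(m)}$ by Lemma~\ref{lem:mass}, so they contribute at most $o(1)$. The other states with level outside $I$ have $U(s)\le0$.

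For each remaining state, $[\lambda-m^2,\lambda+m^2]\subset I$, and $\omega=(1+O(1/m))\omega(\lambda)$ on this segment. If $\lambda'\notin I$, a part of the segment of length at least $m^2-\beta m$ lies between $\lambda+Z$ and $\lambda'$. Since $\int_0^y|\psi(\pm t)|\,dt\ge y-1$, we obtain
\[
U(s)\le\omega(\lambda)\Bigl[(1+o(1))Dm-(1-o(1))\,m^2\,\PP_s(\lambda'\notin I)\Bigr].
\]
It follows that the remaining states with $U(s)>0$ have total mass at least $(1-o(1))|I|/D$, and that each satisfies $\PP_s(\lambda'\notin I)=O(1/m)$. Because $I$ is good, such a state is followed by a sparse word with probability $O(1/m)$. Hence $\EE_sY\ge(1-o(1))\rho'm$.

All estimates are uniform in $I$. Summing over good intervals in \eqref{eq:count}, and using $\gamma^m\to1$, gives $\R_A\ge(1-o(1))\rho'L/D$. Exchanging the arms gives the same bound for $\R_B$.

\subsection{Regime (ii)}

We may assume $\ln\R\le L/2$, since $L/2\ge z\ln z$. Then $Q\ge L/2$. Set
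\[
d=4\beta m,\qquad \sigma=\frac{\ln z}{8(1+\beta)m}\le\frac18,\qquad \Delta=\frac{\kappa m}{\sigma}=O(m^2),
\]
where the constant $\kappa>\beta$ is fixed below. Note that $\Delta>2d$. For $1\le j\le J=\lfloor L/(3\Delta)\rfloor$, let
\[
t_j=j\Delta,\qquad W_j=\sum_{s:\,|\lambda(s)-t_j|\le d}u(s),\qquad f_j=\ln W_j .
\]
Lemmas~\ref{lem:balance} and~\ref{lem:mass} give $0\le f_j\le\bar f$, where $\bar f=\ln\R+C_0m$. We show that the sequence $f$ is steep at most indices but has few high peaks. This forces $\bar f$ to be large.

\paragraph{The sequence is steep.}
Let $\Xi=2+\beta m\,e^{\sigma\beta m}=O(mz^{1/8})$ and $\eta=1/(10\,\Xi)\le1/20$. An index $1<j<J$ is \emph{good} if $I=[t_{j-1},t_{j+1}]$ satisfies
\[
\PP_A\bigl(x:\ \lambda(a,x)\in I\text{ for some }a\bigr)\le\eta .
\]
A level lies in at most three such intervals, so at most $3\cdot2^m/\eta$ indices fail this condition. This is $o(J)$, because $\Xi\Delta=O(m^3z^{1/8})=o(z)$. Hence at least $J/2$ indices are good.

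Fix a good $j$. Take $\ell=m$ and $\omega(t)=e^{-\sigma|t-t_j|}$, and let
\[
X=\int_I\omega(t)\Bigl[\mathbf 1_{\lambda'>t}\,\psi(\lambda+Z-t)-\psi(\lambda-t)_+\Bigr]dt .
\]
The bracket has mean $\Gamma_m(\lambda-t)-\EE_s\Lambda_t$, so $\sum_su(s)\EE_sX\ge0$ by Lemma~\ref{lem:balance}.

Consider a state with level in $I$, at distance more than $d$ from $\partial I$. The bracket is at most $e^{t-\lambda}$ for $t<\lambda$, at most $1$ on $[\lambda,\lambda+\beta m]$, and nonpositive beyond. Thus $X\le\Xi\,\omega(\lambda)$ always. If $\lambda'$ is below $I$, the bracket is nonpositive, and the segment $[\lambda-2,\lambda-1]$ gives
\[
X\le-e^{-2\sigma}\psi(1)\,\omega(\lambda)\le-\omega(\lambda)/5 .
\]
If $\lambda'$ is above $I$, the segment $[\lambda+d-1,\lambda+d]$ gives, for large $m$,
\[
X\le\bigl[\Xi-e^{-\sigma d}(e^{3\beta m-1}-1)\bigr]\omega(\lambda)\le-\omega(\lambda)/5 .
\]
Since $\PP_s(\lambda'\in I)\le\eta$, we get $\EE_sX\le\bigl(\eta\,\Xi-(1-\eta)/5\bigr)\omega(\lambda)\le-\omega(\lambda)/12$.

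States with level within $d$ of $\partial I$ satisfy
\[
\EE_sX\le\int_I\omega(t)\,\Gamma_m(\lambda-t)\,dt\le Dm\,e^{-\sigma(\Delta-2d)},
\]
and all other states have $\EE_sX\le0$. Therefore
\[
\tfrac1{12}\,e^{-\sigma d}\,W_j\le Dm\,e^{-\sigma(\Delta-2d)}(W_{j-1}+W_{j+1}).
\]
So there is a constant $C_1>\beta$, independent of $\kappa$, such that $\max(f_{j-1},f_{j+1})\ge f_j+(\kappa-C_1)m$ at each good index. For $\kappa\ge C_1$, the total variation $V=\sum_{j<J}|f_{j+1}-f_j|$ thus satisfies
\begin{equation}\label{eq:steep}
V\ge(\kappa-C_1)\,mJ/4 .
\end{equation}

\paragraph{The sequence has few high peaks.}
Let $F(s)$ be the successor of $s$ when the agent plays its most probable arm (A in case of a tie) and the evidence is $+1$. The set $S_+$ of the $2^m$ states with evidence $(+1)^m$ is invariant under $F$, and every orbit is in $S_+$ after $m$ steps.

We construct a small subset of $S_+$ that every orbit meets quickly, an elementary analogue of the decycling sets of \citet{mykk}. Let $m'=\lceil m/2\rceil$, and choose a maximal family of disjoint orbit segments in $S_+$, each made of $m'$ distinct states. Let $S_0$ contain the last state of each segment, and all states of $S_+$ on cycles shorter than $m'$. A state on a cycle of length $i<m'$ has an action word of period $i$. Hence
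\[
|S_0|\le2^m/m'+2^{m'}=O(2^m/m).
\]
The first $m'$ states of an orbit in $S_+$ either contain a repetition or meet a chosen segment. So for every state $s$, there is $\ell\in[m,2m]$ with $F^\ell(s)\in S_0$.

Let $i<j<k$ be such that $[t_i,t_k]$ contains no level of a state of $S_0$. Choose $s$ with $|\lambda(s)-t_j|\le d$ and $u(s)\ge4^{-m}W_j$, and take $\ell$ as above. With probability at least $(p/2)^\ell\ge4^{-2m}$, the agent follows $F$ for $\ell$ steps. On this event $\lambda'\notin[t_i,t_k]$, while $|\lambda+Z-t_j|\le d+2\beta m\le\Delta-1$. Hence $\Lambda_t\ge1/2$ on this event, for one fixed $t\in\{t_i,t_k\}$. Lemma~\ref{lem:balance} at this $t$, with $\beta\ell\le d$, gives $\max(W_i,W_k)\ge4^{-3m}W_j/2$. Thus
\begin{equation}\label{eq:nopeak}
f_j\le\max(f_i,f_k)+5m .
\end{equation}

\paragraph{End of the proof.}
At most $2|S_0|$ of the intervals $[t_j,t_{j+1}]$ contain the level of a state of $S_0$. Each of these steps contributes at most $\bar f$ to $V$. Removing them leaves at most $2|S_0|+1$ stretches of consecutive indices, and \eqref{eq:nopeak} holds within each stretch.

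In a stretch, start from an index where $f$ is minimal and move away from it in either direction. By \eqref{eq:nopeak}, each step decreases $f$ by at most $5m$. The variation in one direction is the net increase plus twice the total decrease. So the variation of the stretch is at most $2\bar f$, plus $10m$ per step. Altogether,
\[
V\le(6|S_0|+2)\bar f+10\,mJ .
\]
Take $\kappa=C_1+44$ and compare with \eqref{eq:steep}. We obtain $(6|S_0|+2)\bar f\ge mJ\sim\sigma L/(3\kappa)$, and therefore
\[
\ln\R+C_0m=\bar f=\Omega\bigl(m\sigma L/2^m\bigr)=\Omega(z\ln z).
\]
Since $z\ge m^4$, the term $C_0m$ is negligible, and $\R\ge z^{cz}$.\qed

\end{document}
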